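# UNDECIDABILITY OF CONSISTENT SELECTION AND OF THE ORACLE RATE IN SPARSE FUNCTIONAL ADDITIVE MODELS WITH DEPENDENT SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which score distributions the components of a sparse functional additive model can be selected consistently and estimated at the univariate rate. We consider normal errors, components in a Hölder ball of order $\rho$, and three uncorrelated normal scores. The copula of the scores is a finite mixture of uniform laws on segments and boxes, so it need not have a density. For every $\tau>0$, we construct such a law under which consistent selection is possible exactly when $\rho>\tau$, the minimax risk then being of order $n^{-2(\rho-\tau)/(2\rho+1)}$. For every rational $\rho$, we prove that no algorithm can decide, from a rational description of the copula, whether consistent selection is possible. If $\rho$ has an odd denominator, no algorithm can decide whether the minimax risk is of order $n^{-2\rho/(2\rho+1)}$ or $n^{-2\rho/(2\rho+1)}\log n$, even when one of the two is known to hold. At these smoothness levels, therefore, no algorithmically checkable condition on the scores is both necessary and sufficient for either guarantee.

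**Key words and phrases:** Concurvity, functional principal component analysis, joint spectral radius, minimax lower bound, undecidability.

## 1. Introduction

Functional additive models relate a scalar response to a curve through a sum of smooth functions of its functional principal component (FPC) scores (Müller and Yao (2008); Zhu, Yao and Zhang (2014)). The scores are uncorrelated by construction. Unless the curve is Gaussian, however, they may be strongly dependent, and their effects may then be hard to separate.

Sang, Wang and Cao (2020) fit a sparse version of the model with B-splines. For components of smoothness $\rho>5/2$, they state selection consistency and two rates. The squared error is of order $n^{-2\rho/(2\rho+1)}\log n$ for the group LASSO (their Corollary 1), and the adaptive group LASSO removes the logarithm (their Theorem 3). Their density condition, Assumption (B2), concerns one scaled score $\zeta_j$ at a time.

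Some condition on the joint law must be added. For instance, if one standardized normal score equals another times an independent random sign, then the two are uncorrelated, but $\cos(2\pi\zeta_1)=\cos(2\pi\zeta_2)$. The strongest possible form of these results would add a condition that is necessary as well as sufficient. We show that no such condition can be checked by an algorithm.

Sufficient conditions are well developed. Stone (1985) assumes a joint density bounded away from zero and infinity, and Huang, Horowitz and Wei (2010) also work with a joint density. Wahl (2014) uses the weaker requirement of a positive angle between the component spaces. Ferrere, Gamboa and Loubes (2026) study minimax rates and component recovery under unknown dependent designs. The angle is zero when nonzero square-integrable components sum to zero, which Buja, Hastie and Tibshirani (1989) call exact concurvity. All of our examples have this property. What can be learned in them depends on how rough the cancelling components must be.

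We obtain three groups of results, each with three uncorrelated and exactly normal scores whose copula is a mixture of uniform laws on segments and boxes.

First, a smoothness threshold can lie anywhere. For every $\tau>0$, there is a law under which selection is possible exactly when $\rho>\tau$, and we find its minimax rate. For every rational $\tau>0$, there is a law under which the univariate, or oracle, rate is attainable exactly when $\rho>\tau$.

Second, for every fixed rational $\rho$, the existence of a consistent selection method is undecidable.

Third, for every fixed rational $\rho$ with an odd denominator, including every integer, it is undecidable which of the two rates above is the minimax rate. We know of no earlier undecidability result for additive regression.

The proofs make the regression function reveal the residuals of a system of scaling equations, and they use several existing ideas. The link between such equations and matrix products comes from wavelet theory (Daubechies and Lagarias (1992); Jia (1995)). The seminorms in Assumption D below are versions of the extremal norms of Protasov (2008). Our encoding with three coordinates is in the spirit of the universality theorem of De Loera and Onn (2006). The matrix reduction for Theorem 3 is that of Blondel and Tsitsiklis (2000). For Theorem 4, we show that the oracle rate is governed by the $(2+1/\rho)$th moments of matrix products, and we give a different reduction. Johnstone and Raimondo (2004) provide an earlier example of minimax rates that depend on the arithmetic of the problem.

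Section 2 describes the model and the construction, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Model and Construction Method

### 2.1. Sparse functional additive model

A *design* is a law $\pi$ on $[0,1]^3$ with three properties:

- it is a finite mixture of uniform laws on line segments and axis-parallel boxes;
- its marginals are uniform;
- it is invariant under each of the reflections $z_j\mapsto1-z_j$.

A design is *rational* if its endpoints, corners and weights are rational. It is then a finite input for an algorithm.

Fix $\lambda_1>\lambda_2>\lambda_3>0$ and smooth orthonormal functions $\phi_1,\phi_2,\phi_3$. Let $\Phi$ be the standard normal distribution function. For $\zeta\sim\pi$, put
$$X(t)=\sum_{j=1}^3\xi_j\phi_j(t),\qquad \xi_j=\sqrt{\lambda_j}\,\Phi^{-1}(\zeta_j).$$
Each $\xi_j$ is $N(0,\lambda_j)$, and the $\xi_j$ are uncorrelated by reflection invariance. Hence they are the FPC scores of $X$, and the $\zeta_j$ are the normally scaled scores of Sang, Wang and Cao (2020). The smoothness, moment and marginal density conditions that those authors place on the predictor all hold.

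The response is
$$Y=\mu_f(\zeta)+\epsilon,\qquad \mu_f(z)=a+\sum_{j=1}^3f_j(z_j),\tag{2.1}$$
where $\epsilon\sim N(0,1)$ is independent of $\zeta$. Write $\rho=m+\nu$, with $m\ge0$ an integer and $0<\nu\le1$, and let
$$\|g\|_{(\rho)}=\max_{l\le m}\|g^{(l)}\|_\infty+\sup_{s\ne t}\frac{|g^{(m)}(s)-g^{(m)}(t)|}{|s-t|^\nu}.$$
For a fixed $L>0$, the class $\mathcal F_\rho$ consists of the parameters with $|a|\le L$, $\|f_j\|_{(\rho)}\le L$ and $\int_0^1f_j=0$. Given $n$ independent copies of $(\zeta,Y)$, define
$$R_n=\inf_{\hat f}\sup_{\mathcal F_\rho}\mathrm E\sum_{j=1}^3\|\hat f_j-f_j\|_2^2,\qquad r_n=n^{-2\rho/(2\rho+1)}.$$
We say that *selection is possible* if some procedure recovers $\{j:f_j\neq0\}$ with probability tending to one at every parameter in $\mathcal F_\rho$.

Procedures may use $\pi$, $\rho$, $L$ and the true scores. Our lower bounds therefore also apply when the scores are estimated from noisy, discretely observed curves. Constants $c,C>0$ may depend on $\pi$, $\rho$ and $L$. The symbol $\asymp$ denotes equality up to such constants for all large $n$.

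### 2.2. Scaling equations

Let $A_1,\dots,A_k$ be rational $D\times D$ matrices, and let $\theta>0$ satisfy
$$k\theta<1,\qquad \theta\sum_{b=1}^k\|A_b\|^2<1,\tag{2.2}$$
where $\|\cdot\|$ is the Frobenius norm. Write $e_1,\dots,e_D$ for the standard basis and $|\cdot|$ for the Euclidean norm. The maps
$$S_b(t)=\theta(b-1+t)\quad(1\le b\le k),\qquad S_0(t)=k\theta+(1-k\theta)t$$
send $[0,1]$ onto intervals that tile $[0,1]$. For $G:[0,1]\to\mathbb R^D$, consider the equations
$$\begin{aligned}G(S_b(t))&=A_bG(t)&&(1\le b\le k),\\ e_l^\top G(S_0(t))&=0&&(2\le l\le D),\\ e_1^\top G(S_0(t/2))&=0.\end{aligned}\tag{2.3}$$

For a word $w=b_1\cdots b_l$ in the letters $1,\dots,k$, put $|w|=l$, $A_w=A_{b_1}\cdots A_{b_l}$ and $S_w=S_{b_1}\circ\cdots\circ S_{b_l}$. The empty word $\emptyset$ is allowed. The intervals $J_w=S_w(S_0[0,1])$ have disjoint interiors and lengths $(1-k\theta)\theta^{|w|}$, which sum to one.

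Write $G_w=G\circ S_w\circ S_0$. Up to null sets, the solutions of (2.3) are given by
$$G_w=g\,A_we_1\quad\text{for all }w,\tag{2.4}$$
where $g$ is any scalar function vanishing on $[0,1/2]$.

### 2.3. From equations to scores

We first rewrite (2.3) as a finite list of relations
$$x_{i_1}(S(t))=x_{i_2}(t)+x_{i_3}(t)\tag{2.5}$$
among scalar functions $x_0,\dots,x_N$ on $[0,1]$, where each $S$ is affine. The list is built in three steps.

1. Start with $x_0=0$ and $(x_1,\dots,x_D)^\top=G$. Introduce further variables until every coordinate of every $A_bG$ is a variable. Only relations with $S(t)=t$ are needed. A sum is one such relation, $y=-x$ is expressed by $x_0=x+y$, and $y=x/M$ is expressed by $y_2=y+y,\ y_3=y_2+y,\ \dots,\ x=y_{M-1}+y$. Given $x_0=0$, these relations are equivalent to $x=BG$ for a rational matrix $B$.
2. Add the relations $x_i=x_i+x_0$ and $x_i=x_0+x_i$ for all $i\ge1$.
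3. Add each scalar equation of (2.3), in the form $x_l(S(t))=x_i(t)+x_0(t)$.

Repeated relations are listed once. To the relation (2.5), assign the segment
$$\{(i_1+S(t),\ i_2+t,\ i_3+t):0\le t\le1\}.$$
Let $V=(V_1,V_2,V_3)$ follow the equal-weight mixture of the uniform laws on these segments and on the cube $[0,1]^3$.

By step 2, the distribution function $H_j$ of $V_j$ is strictly increasing on $[0,N+1]$. For each $i\in\{0,\dots,N\}$, the map $H_j(i+\cdot)$ is affine on each of the intervals
$$S_1[0,1],\ \dots,\ S_k[0,1],\ S_0[0,1/2],\ S_0[1/2,1].\tag{2.6}$$
Take independent fair signs $s_1,s_2,s_3$, independent of $V$, and put
$$\zeta_j=\{1+s_jH_j(V_j)\}/2.$$
The law of $\zeta$ is a design, denoted by $\pi(A,\theta)$. When $\theta$ is rational, this design is rational and can be computed from $(A,\theta)$.

**Example.** For $k=D=1$ and $A_1=1/2$, the variables are $x_0$, $x_1=G$ and $x_2=G/2$. The law of $V$ has seven segments. Four come from step 2, and the others encode $x_1=x_2+x_2$, $x_1(\theta t)=x_2(t)+x_0(t)$ and $x_1(S_0(t/2))=x_0(t)+x_0(t)$.

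## 3. Theoretical Properties

We begin with two propositions that translate the growth of the vectors $A_we_1$ into statistical statements. The first concerns selection.

**Proposition 1.** *Let the design be $\pi(A,\theta)$.*

*(i) Suppose that $\sup_w\theta^{-\rho|w|}|A_we_1|<\infty$. Then some parameter in $\mathcal F_\rho$ with three nonzero components gives the same data distribution as the zero parameter. Hence selection is impossible and $R_n\asymp1$.*

*(ii) Suppose that, for some nonempty word $w_0$ and some $\tau\in(0,\rho)$, the matrix $A_{w_0}$ has rank one and $A_{w_0}e_1=\theta^{\tau|w_0|}e_1$. Then $R_n\le Cn^{-2(\rho-\tau)/(2\rho+1)}$, and selection is possible.*

The oracle rate depends on a moment of the products rather than on their maximum. Put $p=2+1/\rho$.

**Assumption D.** There are a number $\gamma>0$ and a seminorm $\|\cdot\|_*$ on $\mathbb R^D$, with $\|e_1\|_*=1$, such that

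(D1) $\sum_{b=1}^k\|A_bx\|_*^p=\gamma\|x\|_*^p$ for all $x\in\mathbb R^D$;

(D2) $|A_we_1|\le C\|A_we_1\|_*$ for all words $w$.

**Proposition 2.** *Let the design be $\pi(A,\theta)$, and suppose that Assumption D holds.*

*(i) If $\gamma>1$, then $R_n\asymp r_n$.*

*(ii) If $\gamma=1$, then $R_n\asymp r_n\log n$.*

*(iii) If $\gamma<1$, then $R_n\ge cn^{\varepsilon}r_n$ for some $\varepsilon>0$ and all large $n$.*

The case $D=1$ already produces smoothness thresholds at arbitrary locations.

**Theorem 1.** *For every $\tau>0$, there is a design with the following properties.*

*(i) If $\rho\le\tau$, then selection is impossible and $R_n\asymp1$.*

*(ii) If $\rho>\tau$, then selection is possible and $R_n\asymp n^{-2(\rho-\tau)/(2\rho+1)}$.*

**Theorem 2.** *For every rational $\tau>0$, there is a rational design under which three nonzero, centered, continuous components sum to zero almost surely, and the following hold.*

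*(i) If $\rho>\tau$, then $R_n\asymp r_n$.*

*(ii) If $\rho=\tau$, then $R_n\asymp r_n\log n$.*

*(iii) If $\rho<\tau$, then $R_n\ge cn^\varepsilon r_n$ for some $\varepsilon>0$ and all large $n$.*

Thus the oracle rate can survive exact concurvity. Taking $\tau=5/2$ gives one design for which $\rho>5/2$ is exactly the condition for selection, and another for which it is exactly the condition for the oracle rate.

With two scores, identifiability cannot have a threshold above one, as the next proposition shows.

**Proposition 3.** *Define designs on $[0,1]^2$ as in Section 2.1. If nonconstant $C^1$ functions satisfy $f_1(\zeta_1)=f_2(\zeta_2)$ almost surely, then so do some nonconstant $C^\infty$ functions.*

The next two theorems are our main results. In both, $\rho$ is fixed and the design is the only input.

**Theorem 3.** *Fix a rational $\rho>0$. No algorithm decides whether selection is possible under a given rational design. This remains true if the design is promised to satisfy one of the following:*

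*(i) a parameter in $\mathcal F_\rho$ with three nonzero components gives the same data distribution as the zero parameter;*

*(ii) $R_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

**Theorem 4.** *Fix a rational $\rho>0$ with an odd denominator. Suppose that a given rational design is promised to satisfy one of*
$$R_n\asymp n^{-2\rho/(2\rho+1)}\qquad\text{and}\qquad R_n\asymp n^{-2\rho/(2\rho+1)}\log n.$$
*No algorithm decides which of the two holds.*

Finally, for $\rho\ge1$, the upper bounds require neither the true scores nor knowledge of the design. Let $\hat\zeta_i\in[0,1]^3$ be estimated scores, with $(\zeta_i,\hat\zeta_i)_{i\le n}$ independent of the regression errors. Suppose that
$$\mathcal E_n=\sum_{i=1}^n|\hat\zeta_i-\zeta_i|^2=O_p(1).\tag{3.1}$$
For fully observed curves, the sample mean, eigenvalues and sign-matched eigenfunctions are root-$n$ consistent. Since $\Phi$ is Lipschitz, the usual estimated scores then satisfy (3.1). See Zhu, Yao and Zhang (2014) for densely observed noisy curves.

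**Theorem 5.** *Let $\rho\ge1$ and assume (3.1). There is one estimator, depending only on $(\hat\zeta_i,Y_i)_{i\le n}$, $\rho$ and $L$, whose squared error attains the upper bounds of Propositions 1(ii), 2(i) and 2(ii) in probability, uniformly over $\mathcal F_\rho$.*

## 4. Conclusion

Sufficient conditions for component selection and for the oracle rate can be weakened beyond a positive angle between the component spaces. At the smoothness levels of Theorems 3 and 4, they cannot be weakened to a checkable characterization. By Theorem 5, the obstacle lies in knowing the rate: for $\rho\ge1$, one estimator attains whichever of the two rates applies to the designs constructed for Theorem 4.

Our designs have a singular part, and we make no claim about laws with a joint density. Our rates are minimax rates, whereas Sang, Wang and Cao (2020) state theirs for fixed components. The impossibility of selection does hold for fixed components. We do not know whether Theorem 4 extends to even denominators, or whether either decision problem is decidable for two scores.

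## Supplementary Material

Throughout, $n\ge2$ and $h=n^{-1/(2\rho+1)}$, so that $r_n=h^{2\rho}=1/(nh)$. The letter $K$ ranges over $1,2,4,\dots$. For any design, setting $f_2=f_3=0$ gives the classical univariate bound $R_n\ge cr_n$ (Stone (1982)).

### S1. A general upper bound

A *weighted mean* is an estimator $n^{-1}\sum_iY_iW(\zeta_i)$, where $W$ takes values in a Hilbert space. Its *cost* is its largest squared bias over $\mathcal F_\rho$, plus $n^{-1}\mathrm E\|W(\zeta)\|^2$. Since $\mathrm E(Y^2\mid\zeta)\le C$, its risk is at most $C$ times its cost. Cost bounds are preserved, up to constants, by fixed bounded linear maps of finitely many weighted means.

**Lemma 1.** *Let $\kappa\in\mathbb R$. Suppose that, for every $\delta\in(0,1)$, there are a finite set $\mathcal C$ of nonempty words and row vectors $\Lambda_w$, $w\in\mathcal C$, such that the vectors $\Gamma_u=\sum_{v:\,vu\in\mathcal C}\Lambda_{vu}A_v$ satisfy*
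$$\Gamma_\emptyset e_1\ge\tfrac12,\qquad \sum_{w\in\mathcal C}|\Lambda_w|\theta^{\rho|w|}\le C\delta^{\rho+\kappa},\qquad \sum_u|\Gamma_u|^2\theta^{-|u|}\le C\delta^{2\kappa-1}.\tag{S.1}$$
*Then, under $\pi(A,\theta)$, some weighted mean estimates $(f_1,f_2,f_3)$ with cost at most*
$$Ch^{2\rho}\Big\{1+\sum_{K<1/h}(Kh)^{2\kappa}\Big\}.\tag{S.2}$$

**Proof.** *Step 1: observable functions.* Let $U$ be a function on $[0,1]$ that depends linearly on the parameter. Call $U$ *observable* if, for every $\psi\in L^2[0,1]$, there is a function $\Omega_\psi$, not depending on the parameter, with
$$\mathrm E\{Y\Omega_\psi(\zeta)\}=\langle U,\psi\rangle,\qquad \mathrm E\,\Omega_\psi(\zeta)^2\le C\|\psi\|_2^2.$$
Vector functions are treated coordinatewise. Linear combinations of observable functions are observable.

Suppose also that $U$ has bounded Hölder norm on each interval of a fixed finite partition. Estimate its projection on piecewise polynomials of degree $m$, using $O(1/h)$ cells of length at most $h$ that refine the partition. The cost is at most $C\{h^{2\rho}+1/(nh)\}\le Ch^{2\rho}$.

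Let $(\sigma_1,\sigma_2,\sigma_3)=(-1,1,1)$. Splitting $f_j$ into even and odd parts about $1/2$, write
$$f_j\big(\{1\pm H_j(i+t)\}/2\big)=c_j+\sigma_jx_i^j(t)\pm o_i^j(t),\qquad 0\le i\le N,\tag{S.3}$$
where the constant $c_j$ is chosen so that $\int_0^1x_0^j=0$. The functions $x_i^j$ and $o_i^j$ have bounded Hölder norms on the intervals (2.6).

Almost surely, $\zeta$ determines $V$ and the signs. It also determines the mixture piece from which $V$ was drawn, because two segments share at most one point. On $\{i<V_j<i+1\}$ we have $\mathrm E(s_jY\mid V)=o_i^j(V_j-i)$. Weighting by the inverse density of $V_j$ shows that $o_i^j$ is observable.

Put $a'=a+c_1+c_2+c_3$. On the cube, $Y$ has mean $a'$, and its conditional mean given $V_j=t$ is $a'+\sigma_jx_0^j(t)$. On the segment assigned to (2.5), its conditional mean given $t$ is
$$a'-x_{i_1}^1(S(t))+x_{i_2}^2(t)+x_{i_3}^3(t).$$
All these functions are observable: take $\Omega_\psi$ to be $\psi(t)$ times the indicator of the piece, divided by the weight of the piece. In particular, $a'$ and the $x_0^j$ are observable.

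The relations in step 2 of Section 2.3 now show that $x_i^j-x_i^1$ is observable. Hence $x^1$ satisfies every relation of the list, and also $x_0=0$, up to an observable residual. Put $G=(x_1^1,\dots,x_D^1)^\top$ and $g=e_1^\top G\circ S_0$. Each coordinate of $x^1-BG$ is a linear form that vanishes whenever $x_0^1$ and the residuals of step 1 vanish, so it is a linear combination of them. It follows that
$$x^j-BG,\qquad \Delta_b=G\circ S_b-A_bG,\qquad \Delta_0=G\circ S_0-ge_1,\qquad g(\cdot/2)$$
are observable. They are piecewise Hölder, so they and the $o_i^j$ can be estimated at cost $Ch^{2\rho}$.

*Step 2: reduction to $g$.* Define an operator $\mathcal T$ by $(\mathcal TG)\circ S_b=A_bG$ and $(\mathcal TG)\circ S_0=0$. By (2.2), its $L^2$ norm is less than one. The function $G-\mathcal TG$ consists of rescaled copies of $\Delta_1,\dots,\Delta_k$ and $\Delta_0+ge_1$. Thus $G$ is a bounded linear function of these.

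We then recover $f_j$ from (S.3), with $c_j$ determined by $\int f_j=0$. It remains to estimate $g$ at cost (S.2).

*Step 3: the coefficients of $g$.* Let $\mathcal P_K$ be the space of piecewise polynomials of degree at most $m$ on $K$ equal cells. The orthogonal complement of $\mathcal P_K$ in $\mathcal P_{2K}$ has an orthonormal basis of $(m+1)K$ functions. Each is supported on one cell of length $1/K$ and is orthogonal to polynomials of degree at most $m$. Fix one such $\psi$.

For a nonempty word $w$, the interval $J_w$ lies in some $S_b[0,1]$. Taylor's theorem therefore gives
$$|\langle G_w,\psi\rangle|\le CK^{-\rho-1/2}\theta^{\rho|w|}.\tag{S.4}$$
Put $d_\emptyset=\langle\Delta_0,\psi\rangle$ and $d_{bu}=\langle\Delta_b\circ S_u\circ S_0,\psi\rangle$. Iterating $G_{bu}=A_bG_u+\Delta_b\circ S_u\circ S_0$, we find
$$\langle G_w,\psi\rangle=\langle g,\psi\rangle A_we_1+\sum_{vu=w}A_vd_u.$$
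Applying $\Lambda_w$ and summing over $\mathcal C$ yields
$$(\Gamma_\emptyset e_1)\langle g,\psi\rangle=\sum_{w\in\mathcal C}\Lambda_w\langle G_w,\psi\rangle-\sum_u\Gamma_ud_u.\tag{S.5}$$

The last sum equals $\langle\Delta_0,\Gamma_\emptyset^\top\psi\rangle+\sum_b\langle\Delta_b,\Psi_b\rangle$, where
$$\Psi_b=|J_u|^{-1}\,\Gamma_{bu}^\top\,\psi\circ(S_u\circ S_0)^{-1}\quad\text{on }J_u.$$
The $J_u$ do not overlap, so $\|\Psi_b\|_2^2=\sum_u|\Gamma_{bu}|^2/|J_u|$. By observability and (S.1), this sum has an unbiased weighted mean of cost at most $C\delta^{2\kappa-1}/n$.

Estimate the first sum in (S.5) by zero. For $K<1/h$, take $\delta=Kh$. By (S.1) and (S.4), the cost for $\langle g,\psi\rangle$ is at most
$$C\{K^{-2\rho-1}\delta^{2\rho+2\kappa}+\delta^{2\kappa-1}/n\}\le CK^{-1}h^{2\rho}(Kh)^{2\kappa}.$$
Omitting the levels $K\ge1/h$ costs at most $Ch^{2\rho}$, because $g$ is Hölder on each half of $[0,1]$.

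Summing over $\psi$ and $K$, we have estimated $g^\perp=g-\Pi g$ at cost (S.2), where $\Pi$ is the projection on $\mathcal P_1$. The polynomial $\Pi g=g-g^\perp$ is determined by its restriction to $[0,1/2]$. It is therefore a bounded linear function of $g(\cdot/2)$ and $g^\perp$, both of which have been estimated. ∎

### S2. Parameters that are hard to distinguish

Call $G$ *admissible* if it vanishes outside $\bigcup_wJ_w$, and each $G_w$ is of class $C^{m+1}$, integrates to zero, and has compact support in $(1/2,1)$. Define a parameter $f[G]$, linear in $G$, by $a=0$ and
$$f_j\big(\{1\pm H_j(i+t)\}/2\big)=\sigma_j(BG)_i(t).$$

**Lemma 2.** *Let $G$ be admissible.*

*(i) If $M=\sup_w\theta^{-\rho|w|}\|G_w\|_{(\rho)}<\infty$, then $\int f_j[G]=0$ and $\|f_j[G]\|_{(\rho)}\le CM$.*

*(ii) Suppose that $G_w=1\{w\in\mathcal K\}\,g\,A_we_1$ for a set of words $\mathcal K$ containing $\emptyset$. Then*
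$$\mathrm E\,\mu_{f[G]}(\zeta)^2\le C\|g\|_2^2\sum_{w\notin\mathcal K}\theta^{|w|}|A_we_1|^2.$$

**Proof.** (i) The map $H_j(i+\cdot)$ is affine on each interval $S_w(S_0[1/2,1])$, with slope bounded above and below. Thus $f_j[G]$ is a sum of mean-zero bumps supported in disjoint intervals.

A bump arising from $w$ has $l$th derivative bounded by $CM\theta^{(\rho-l)|w|}$ for $l\le m$, and Hölder seminorm at most $CM$. The series and its first $m$ derivatives therefore converge uniformly. At any two points, at most two bumps contribute, which gives the seminorm bound.

(ii) Let $G^*$ be the solution (2.4) with the same $g$. Then $BG^*$ satisfies every relation (2.5) and has zeroth coordinate zero. Hence $\mu_{f[G^*]}=0$ almost surely. By linearity and the uniform marginals,
$$\mathrm E\,\mu_{f[G]}^2\le3\sum_j\|f_j[G-G^*]\|_2^2\le C\|G-G^*\|_2^2.$$
This is the required bound. ∎

By (2.2), $G^*$ is square integrable, so every $\pi(A,\theta)$ has exact concurvity. We use three further facts below.

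First, each $f_j[G]$ contains a copy of $\pm e_1^\top G_\emptyset$ on a fixed scale. Thus the loss for $f[G]$ is at least $c$ times the loss for $e_1^\top G_\emptyset$.

Second, the Kullback–Leibler divergence between two parameters is $n\mathrm E(\mu_f-\mu_{f'})^2/2$. We combine this with the two-point method and Assouad's lemma (Tsybakov (2009), Chapter 2).

Third, there is a mean-zero function $\varphi\in C^{m+1}$, compactly supported in $(0,1)$, with $\|\varphi\|_2=1$, such that the functions
$$\varphi_{K,i}(t)=\varphi(Kt-i),\qquad K\ge2,\quad K/2\le i<K,$$
are orthogonal. Any member of a sufficiently smooth, compactly supported orthonormal wavelet basis will do, provided its support lies in $(0,1)$ (Daubechies (1992)).

### S3. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) Apply Lemma 2 with $\mathcal K$ the set of all words and $g$ a small positive multiple of $\varphi_{2,1}$. The resulting parameter lies in $\mathcal F_\rho$, has three nonzero components, and has regression function zero almost surely.

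(ii) Given $\delta$, let $w$ be the shortest power of $w_0$ with $\theta^{|w|}\le\delta$, so that $\theta^{|w|}\ge c\delta$. Take $\mathcal C=\{w\}$ and $\Lambda_w=\theta^{-\tau|w|}e_1^\top$. Then $\Gamma_\emptyset e_1=1$.

Because $A_{w_0}$ has rank one, $A_{w_0}^l=\theta^{\tau|w_0|(l-1)}A_{w_0}$ for $l\ge1$. Hence $\|A_v\|\le C\theta^{\tau|v|}$ for prefixes $v$ of $w$, and $|\Gamma_u|\le C\theta^{-\tau|u|}$ for suffixes $u$ of $w$. All other $\Gamma_u$ vanish.

Thus (S.1) holds with $\kappa=-\tau$, and Lemma 1 gives $R_n\le Ch^{2(\rho-\tau)}$. Selecting those $j$ with $\|\hat f_j\|_2>1/\log n$ is then consistent. ∎

**Proof of Proposition 2.** *Step 1: a random word.* Put
$$Q(w)=\gamma^{-|w|}\|A_we_1\|_*^p,\qquad y_w=\theta^{|w|}Q(w)^{-1/(2\rho+1)}.$$
If $Q(w)=0$, set $y_w=\infty$. For such words $A_we_1=0$ by (D2), and they contribute nothing below. Since $1/p=\rho/(2\rho+1)$,
$$y_w^\rho=\theta^{\rho|w|}Q(w)^{-1/p},\qquad \theta^{|w|}Q(w)^{2/p}=Q(w)y_w.\tag{S.6}$$

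We have $Q(\emptyset)=1$ and, by (D1), $\sum_bQ(bw)=Q(w)$. Grow a random word $\mathbf w_0=\emptyset,\mathbf w_1,\dots$ by moving from $w$ to $bw$ with probability $Q(bw)/Q(w)$. Then $P(\mathbf w_{|w|}=w)=Q(w)$. Write $y_l=y_{\mathbf w_l}$.

A step of probability $q$ multiplies $y_l$ by $\theta q^{-1/(2\rho+1)}$. Consequently,
$$y_{l+1}\ge\theta y_l,\qquad \mathrm E(y_{l+1}\mid\mathbf w_l)\le k\theta\,y_l.\tag{S.7}$$
For $\delta\in(0,1)$, let $T=\min\{l:y_l\le\delta\}$. Then $1\le T<\infty$ almost surely, and
$$\sum_{w:\,y_w\le\delta}\theta^{|w|}Q(w)^{2/p}\le\mathrm E\sum_{l\ge T}y_l\le\frac{\delta}{1-k\theta}.\tag{S.8}$$

For $1/2\le s\le1$, Jensen's inequality and (S.7) give
$$\mathrm E(y_{l+1}^{-s}\mid\mathbf w_l)-y_l^{-s}\ge\{(k\theta)^{-s}-1\}y_l^{-s}.$$
Sum over $l<\min(T,l_0)$, take expectations, and let $l_0\to\infty$. Since $y_l\ge\theta\delta$ for $l\le T$, we obtain
$$\mathrm E\sum_{l\le T}y_l^{-s}\le C\delta^{-s}.\tag{S.9}$$

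*Step 2: upper bounds for $\gamma\ge1$.* Choose $\kappa\in[0,1/4]$ with $\gamma^{-1/p}\le\theta^\kappa$, taking $\kappa>0$ if $\gamma>1$. Because $Q\le1$, we have $\gamma^{-|u|/p}\le y_u^\kappa$ for all $u$.

Let $\mathcal C$ be a finite set of possible values of $\mathbf w_T$ with $\sum_{w\in\mathcal C}Q(w)\ge1/2$. For $w\in\mathcal C$, the Hahn–Banach theorem gives a row vector $\ell_w$ with $|\ell_wx|\le\|x\|_*$ for all $x$ and $\ell_wA_we_1=\|A_we_1\|_*$. Put
$$\Lambda_w=\gamma^{-|w|/p}Q(w)^{1-1/p}\ell_w.$$
Then $\Gamma_\emptyset e_1=\sum_{w\in\mathcal C}Q(w)\ge1/2$. By (S.6),
$$\sum_{w\in\mathcal C}|\Lambda_w|\theta^{\rho|w|}\le C\sum_{w\in\mathcal C}Q(w)y_w^{\rho+\kappa}\le C\delta^{\rho+\kappa}.$$

Fix $u$. No word in $\{v:vu\in\mathcal C\}$ is a proper suffix of another. Extending these words on the left to a common length and applying (D1), we get
$$\sum_v\gamma^{-|v|}\|A_vx\|_*^p\le\|x\|_*^p,\qquad \sum_vQ(vu)\le Q(u).$$
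Hölder's inequality now gives $|\Gamma_ux|\le\gamma^{-|u|/p}Q(u)^{1-1/p}\|x\|_*$. Hence, by (S.6),
$$|\Gamma_u|^2\theta^{-|u|}\le CQ(u)y_u^{2\kappa-1}.$$
Only suffixes $u$ of words in $\mathcal C$ contribute, and for these $Q(u)=P(\mathbf w_{|u|}=u,\ T\ge|u|)$. Thus (S.9), with $s=1-2\kappa$, gives the last condition of (S.1).

Lemma 1 yields $R_n\le Cr_n$ if $\gamma>1$, and $R_n\le Cr_n\log n$ if $\gamma=1$. This proves (i).

*Step 3: the lower bound for $\gamma=1$.* For signs $\omega_{K,i}$ and a small constant $c_0>0$, define
$$G_w=c_0h^\rho\sum_{2\le K<1/h}1\{y_w>Kh\}\sum_{K/2\le i<K}\omega_{K,i}\,\varphi_{K,i}\,A_we_1.$$
At each level $K$, the $\varphi_{K,i}$ have disjoint supports. By (D2) and (S.6),
$$\theta^{-\rho|w|}\|G_w\|_{(\rho)}\le Cc_0\sum_{K:\,Kh<y_w}(Kh/y_w)^\rho\le Cc_0.$$
By Lemma 2(i), all these parameters lie in $\mathcal F_\rho$ when $c_0$ is small.

By Lemma 2(ii) and (S.8), changing one sign at level $K$ gives a divergence of at most
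$$Cnc_0^2h^{2\rho}K^{-1}\cdot Kh=Cc_0^2.$$
Since $y_\emptyset=1$, we have $e_1^\top G_\emptyset=c_0h^\rho\sum\omega_{K,i}\varphi_{K,i}$. This is an orthogonal sum, with $\|\varphi_{K,i}\|_2^2=1/K$. For small $c_0$, Assouad's lemma gives
$$R_n\ge c\sum_{2\le K<1/h}\frac K2\cdot\frac{h^{2\rho}}K\ge cr_n\log n$$
for large $n$. This proves (ii).

*Step 4: the lower bound for $\gamma<1$.* Write $\gamma^{1/p}=\theta^{\kappa_0}$ with $\kappa_0>0$, so that $|A_we_1|\le C\theta^{\kappa_0|w|}Q(w)^{1/p}$. Put $\varepsilon_0=\min(\rho,\kappa_0)/2$. Apply Lemma 2 with
$$g=c_0h^{\rho-\varepsilon_0}\varphi_{2,1},\qquad \mathcal K=\{w:\theta^{|w|}>h^{1/2}\ \text{or}\ y_w>h\}.$$

If $\theta^{|w|}>h^{1/2}$, then $\theta^{-\rho|w|}\|G_w\|_{(\rho)}\le Cc_0h^{\rho/2-\varepsilon_0}\le Cc_0$. Every other word satisfies $h^{-\varepsilon_0}|A_we_1|\le CQ(w)^{1/p}$. If such a word lies in $\mathcal K$, then $\theta^{-\rho|w|}\|G_w\|_{(\rho)}\le Cc_0(h/y_w)^\rho\le Cc_0$. Hence $f[G]\in\mathcal F_\rho$ for small $c_0$.

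By (S.8), the divergence from the zero parameter is at most $Cc_0^2nh^{2\rho+1}=Cc_0^2$. The two-point method gives $R_n\ge ch^{2\rho-2\varepsilon_0}$, which proves (iii). ∎

### S4. Proofs of Theorems 1 and 2 and of Proposition 3

**Proof of Theorem 1.** Take $k=D=1$, $A_1=1/2$ and $\theta=2^{-1/\tau}$, so that $A_w=\theta^{\tau|w|}$. Proposition 1 gives everything except the lower bound in (ii).

For that bound, apply Lemma 2 with $g=c_0h^{\rho-\tau}\varphi_{2,1}$ and $\mathcal K=\{w:\theta^{|w|}>h\}$. The Hölder norms are at most $Cc_0$. The divergence from the zero parameter is at most
$$Cnc_0^2h^{2(\rho-\tau)}\sum_{l:\,\theta^l\le h}\theta^{(1+2\tau)l}\le Cc_0^2.$$
The two-point method gives $R_n\ge ch^{2(\rho-\tau)}$. ∎

**Proof of Theorem 2.** Write $\tau=\alpha/\beta$ with positive integers $\alpha,\beta$. Take $D=1$, $k=2^{2\alpha+\beta}$, $A_b=2^{-\alpha}$ and $\theta=1/(2k)$. Assumption D holds for the absolute value, with
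$$\gamma=k2^{-\alpha p}=2^{\beta-\alpha/\rho}.$$
Thus $\gamma-1$ has the sign of $\rho-\tau$, and Proposition 2 applies. The continuous components that sum to zero come from Proposition 1(i), applied with smoothness $\alpha/(2\alpha+\beta+1)$. ∎

**Proof of Proposition 3.** By continuity, $f_1(z_1)=f_2(z_2)$ on the whole support. By Sard's theorem, the critical values of the two functions form a compact null set. Add to this set their values at $0$, at $1$, and at the coordinates of all endpoints and corners. Choose an open interval $O$ in the range of $f_1$ whose closure avoids the enlarged set.

Each $f_j^{-1}(O)$ is then a finite union of intervals, each mapped bijectively onto $O$. These intervals miss the sides of every box, because the functions are constant on those sides.

No segment is parallel to an axis, since the marginals have no atoms. If the projection of a segment meets one of our intervals, it covers that interval. The segment then matches it affinely with one of our intervals on the other axis, preserving function values.

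Fix one interval $I_0$. For every interval $I$ joined to $I_0$ by a chain of such matchings, the unique value-preserving bijection $I\to I_0$ is affine. Pull back a nonzero $C^\infty$ bump on $I_0$ to all these intervals, and set the new functions to zero elsewhere. They are smooth and nonconstant, and they agree on the support. ∎

### S5. Proofs of Theorems 3 and 4

We use the undecidability of emptiness for probabilistic automata (Paz (1971); Blondel and Canterini (2003)), in the following form.

*An automaton consists of rational column-stochastic matrices $P_1,P_2$, a rational probability vector $\varpi$, a zero-one vector $\eta$, and a rational cut point $\lambda\in(0,1)$. It is called empty if $\eta^\top P_u\varpi\le\lambda$ for every word $u$ in the letters $1,2$. No algorithm decides whether a given automaton is empty.*

Write $\rho=\alpha/\beta$ with positive integers $\alpha,\beta$. A rational change of basis sends any nonzero rational vector to $e_1$. We may therefore verify the hypotheses of Propositions 1 and 2 with another starting vector, provided that $\theta$ satisfies (2.2) after the change of basis.

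**Proof of Theorem 3.** Following Blondel and Tsitsiklis (2000), add the matrix $P_3=\lambda^{-1}\varpi\eta^\top$. Take $A_b=\theta^\rho P_b$ for $b=1,2,3$, with starting vector $\varpi$. Here $\theta=M^{-\beta}$, and $M$ is the first positive integer for which (2.2) holds and $\theta^\rho<\lambda$. The resulting design is rational and can be computed from the automaton.

Suppose that the automaton is empty. By induction on $|w|$, every $P_w\varpi$ has the form $cP_u\varpi$, where $0\le c\le1$ and $u$ is a word in $1,2$. These vectors are bounded, so Proposition 1(i) applies.

Suppose instead that $\chi=\eta^\top P_u\varpi/\lambda>1$ for some $u$. For $w_0=3u$, the matrix $A_{w_0}$ has rank one, and $A_{w_0}\varpi=\chi\theta^{\rho|w_0|}\varpi$. Since $1<\chi\le1/\lambda<\theta^{-\rho}$, this eigenvalue equals $\theta^{\tau|w_0|}$ for some $\tau\in(0,\rho)$. Proposition 1(ii) applies.

An algorithm that separates the two alternatives would therefore decide emptiness. ∎

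**Proof of Theorem 4.** Now $\beta$ is odd, so $q=\alpha p=2\alpha+\beta$ is an odd integer, at least three. In this proof, $u$ ranges over words in $1,2$.

*Step 1: a computable series.* Let $v_0=\mathbf 1$ and $v_1=\lambda\mathbf 1-\eta$. Then $v_0^\top P_u\varpi=1$ and $|v_1^\top P_u\varpi|<1$. The automaton is empty exactly when $v_1^\top P_u\varpi\ge0$ for all $u$. Define
$$Z=\sum_u2^{-q|u|}\sum_{l=0}^1(v_l^\top P_u\varpi)^q>0.$$
Tensor powers, used for even moments by Zhou (1998), turn this into a convergent Neumann series:
$$Z=\sum_{l=0}^1(v_l^{\otimes q})^\top\big\{I-2^{-q}(P_1^{\otimes q}+P_2^{\otimes q})\big\}^{-1}\varpi^{\otimes q}.$$
We can thus compute positive integers $M_1,M_2$ with $Z=M_1/M_2$. Put $M=M_2M_1^{q-1}$, so that $MM_1^{-q}=1/Z$.

*Step 2: the design.* Take $k=2+2M$ matrices. The first two are $A_b=(P_b/2)^{\otimes\alpha}$, for $b=1,2$. The others are $M$ copies of each of
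$$(\varpi v_0^\top/M_1)^{\otimes\alpha}\qquad\text{and}\qquad(\varpi v_1^\top/M_1)^{\otimes\alpha}.$$
The starting vector is $x_*=\varpi^{\otimes\alpha}$. Choose a rational $\theta$ satisfying (2.2). The resulting design is rational and can be computed from the automaton.

*Step 3: the seminorm.* For $0\le z\le1$, define on the whole tensor space
$$N_z(x)=\frac1Z\sum_uz^{|u|+1}\sum_{l=0}^1\big|(v_l^{\otimes\alpha})^\top A_ux\big|^p.$$
The series converges because $A_u$ has $\ell^1$ operator norm $2^{-\alpha|u|}$. The function $N_z^{1/p}$ is a seminorm. Moreover,
$$N_z(x_*)=\frac1Z\sum_uz^{|u|+1}2^{-q|u|}\sum_{l=0}^1|v_l^\top P_u\varpi|^q$$
is continuous and strictly increasing in $z$, and vanishes at $z=0$.

Compare this series with the definition of $Z$. Because $q$ is odd, $N_1(x_*)\ge1$, with equality exactly when the automaton is empty. Hence there is a unique $z\in(0,1]$ with $N_z(x_*)=1$, and $z=1$ exactly when the automaton is empty. Fix this $z$. It is used only in the analysis and need not be computed.

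*Step 4: Assumption D.* Separate the term $u=\emptyset$, and split off the last letter of every other $u$. This gives
$$N_z(x)=z\Big\{\frac1Z\sum_{l=0}^1\big|(v_l^{\otimes\alpha})^\top x\big|^p+N_z(A_1x)+N_z(A_2x)\Big\}.$$
If $A_b=(\varpi v_l^\top/M_1)^{\otimes\alpha}$, then $A_bx$ is a multiple of $x_*$, and
$$N_z(A_bx)=M_1^{-q}\big|(v_l^{\otimes\alpha})^\top x\big|^p.$$
Since $MM_1^{-q}=1/Z$, we conclude that $N_z(x)=z\sum_{b=1}^kN_z(A_bx)$. This is (D1), with $\gamma=1/z$.

Every vector $x=A_wx_*$ is a real multiple of a probability vector. Its $\ell^1$ norm therefore equals $|(v_0^{\otimes\alpha})^\top x|$, which is at most $\{ZN_z(x)/z\}^{1/p}$. This is (D2).

By Proposition 2, $R_n\asymp r_n\log n$ if the automaton is empty, and $R_n\asymp r_n$ otherwise. An algorithm that separates these rates would decide emptiness. ∎

### S6. Proof of Theorem 5

Let $\mathcal H=L^2[0,1]^3$, and identify $f$ with $(f_1,f_2,f_3)\in\mathcal H$. For $\omega\in\mathcal H^n$ and $\mathbf z\in([0,1]^3)^n$, define
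$$\mathcal B(\omega,\mathbf z)=\sup_{\mathcal F_\rho}\Big\|\sum_i\mu_f(z_i)\omega_i-f\Big\|,\qquad \mathcal J(\omega,\mathbf z)=\mathcal B(\omega,\mathbf z)^2+\sum_i\|\omega_i\|^2.$$
Let $\hat\omega$ be the unique minimizer of the continuous, strongly convex function $\mathcal J(\cdot,\hat{\boldsymbol\zeta})$. The estimator is $\hat f=\sum_iY_i\hat\omega_i$.

Since $\rho\ge1$, the functions $\mu_f$ are uniformly Lipschitz. By the Cauchy–Schwarz inequality,
$$|\mathcal B(\omega,\hat{\boldsymbol\zeta})-\mathcal B(\omega,\boldsymbol\zeta)|^2\le C\mathcal E_n\sum_i\|\omega_i\|^2.$$
Hence $\mathcal J(\omega,\hat{\boldsymbol\zeta})$ and $\mathcal J(\omega,\boldsymbol\zeta)$ are within a factor $C(1+\mathcal E_n)$ of each other, for every $\omega$.

Let $W$ be the weight function from Lemma 1, and put $\omega_i^0=W(\zeta_i)/n$. Conditionally on the true and estimated scores, the risk of $\hat f$ is at most
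$$\mathcal J(\hat\omega,\boldsymbol\zeta)\le C(1+\mathcal E_n)^2\,\mathcal J(\omega^0,\boldsymbol\zeta).$$

It remains to bound $\mathrm E\,\mathcal J(\omega^0,\boldsymbol\zeta)$ by $C$ times the cost of $W$. Clearly $\mathrm E\sum_i\|\omega_i^0\|^2=n^{-1}\mathrm E\|W\|^2$. Let $\mathbb D_n$ denote the empirical mean minus the expectation. Then $\mathcal B(\omega^0,\boldsymbol\zeta)$ is at most the largest bias of the weighted mean, plus $\sup_{\mathcal F_\rho}\|\mathbb D_n(\mu_fW)\|$.

Each $f_j$ has a uniformly convergent expansion $\sum_{l\ge1}c_{jl}\cos(\pi l\,\cdot)$, with $\sum_ll^2c_{jl}^2\le C$. By the Cauchy–Schwarz inequality,
$$\sup_{\mathcal F_\rho}\|\mathbb D_n(\mu_fW)\|^2\le C\Big[\|\mathbb D_nW\|^2+\sum_{j,l}l^{-2}\big\|\mathbb D_n\{W\cos(\pi l\zeta_j)\}\big\|^2\Big].$$
The right side has expectation at most $Cn^{-1}\mathrm E\|W\|^2$. Markov's inequality and (3.1) complete the proof. ∎

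## References

Blondel, V. D. and Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* **36**, 231–245.

Blondel, V. D. and Tsitsiklis, J. N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters* **41**, 135–140.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *The Annals of Statistics* **17**, 453–510.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Daubechies, I. and Lagarias, J. C. (1992). Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. *SIAM Journal on Mathematical Analysis* **23**, 1031–1079.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* **17**, 806–821.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

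Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *The Annals of Statistics* **38**, 2282–2313.

Jia, R.-Q. (1995). Subdivision schemes in $L_p$ spaces. *Advances in Computational Mathematics* **3**, 309–341.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *The Annals of Statistics* **32**, 1781–1804.

Müller, H.-G. and Yao, F. (2008). Functional additive models. *Journal of the American Statistical Association* **103**, 1534–1544.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press, New York.

Protasov, V. Yu. (2008). Extremal $L_p$-norms of linear operators and self-similar functions. *Linear Algebra and its Applications* **428**, 2339–2356.

Sang, P., Wang, L. and Cao, J. (2020). Estimation of sparse functional additive models with adaptive group LASSO. *Statistica Sinica* **30**, 1191–1211.

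Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10**, 1040–1053.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13**, 689–705.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhou, D.-X. (1998). The $p$-norm joint spectral radius for even integers. *Methods and Applications of Analysis* **5**, 39–54.

Zhu, H., Yao, F. and Zhang, H. H. (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *Journal of the Royal Statistical Society, Series B* **76**, 581–603.
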